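\documentclass[english]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cP{\mathcal{P}}
\newcommand\cW{\mathcal{W}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\leqcx}{\leq_{\mathrm{cx}}}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{How to quantise probabilities in convex order without using martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
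We give a short proof of a theorem of Massa and Siorpaes: probabilities
$\mu\leqcx\nu$ on a separable Banach space are Wasserstein limits of
finitely-supported $\mu_n\leqcx\nu_n$ with $\mu_n\leqcx\mu$ and
$\nu_n\leqcx\nu$. The original proof relies on Strassen's theorem and on the
convergence of vector-valued martingales. Ours replaces them with one
Hahn--Banach extension and the triangle inequality. We also show that in finite
dimension a dilation can replace the extension, so that $\mu_n,\nu_n$ are
computed from the marginals alone, and that this fails in infinite dimension.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 60E15; secondary
46A55, 49M25.\\
\textbf{Keywords:} \textit{Convex order, quantisation, Hahn--Banach theorem,
Wasserstein distance.}

\section{Introduction}

The purpose of this paper is to give an elementary proof of the main theorem of
Massa and Siorpaes \cite[Theorem 5]{MS}. It states that probabilities
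$\mu\leqcx\nu$ with finite $p$-th moment on a separable Banach space $B$ can be
approximated in the $p$-Wasserstein distance by finitely-supported
$\mu_n\leqcx\nu_n$, each of which lies below its limit in the convex order.

The interest of this statement comes from martingale optimal transport, where a
cost is minimised over the laws of all pairs $(X,Y)$ with
\[
X\sim\mu,\qquad Y\sim\nu,\qquad \bE[Y|X]=X .
\]
By Strassen's theorem \cite{Strassen}, such martingale couplings exist exactly
when $\mu\leqcx\nu$. Discretising the marginals thus gives a linear program,
which is feasible only if the convex order has been kept.

\medskip

Several discretisations are available in finite dimension. On the real line,
Baker \cite{Baker} averages the quantile functions over intervals of equal
length. In $\bR^d$, Jourdain and Pag\`es \cite{JP} pair a primal quantisation of
$\mu$ with a dual quantisation of $\nu$; this requires compact supports, and
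puts $\nu_n$ above $\nu$. Alfonsi, Corbetta and Jourdain \cite{ACJ} start from
arbitrary approximations and restore the order by a Wasserstein projection; the
output need not lie below $\mu$ and $\nu$.

The only proof of the full statement known to us is that of \cite{MS}. It takes
a martingale $(X,Y)$ from Strassen's theorem in $B$, conditions it on two
increasing sequences of finite $\sigma$-algebras, and concludes with the
convergence theorem for $B$-valued martingales. Most of the work is done by
these two theorems.

Our proof needs neither. The idea is to quantise $\mu$ \emph{before} comparing it
with $\nu$. Then one only has to cut $\nu$ into finitely many pieces with
prescribed masses and barycentres. These pieces have bounded densities with
respect to $\nu$, so a single Hahn--Banach extension in $L^1(\nu)$ produces them.
The questions of tightness and of measurability of kernels, which a proof of
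Strassen's theorem has to face, never arise. Convergence follows from the
triangle inequality, with a bound which does not depend on how $\nu$ was cut, so
no filtration is needed either.

The ingredients are classical, and our contribution is to arrange them so that
nothing more is required. The cutting step, Lemma \ref{le:split}, is the case of
Strassen's theorem in which the smaller measure is finitely-supported, and it is
often deduced from that theorem (e.g.\ in \cite[Section 3.2]{BGMN}). We prove it
in full, by moving to $L^1(\nu)$ the Hahn--Banach proof of the theorem of
Cartier, Fell and Meyer on compact convex sets \cite{CFM}; see
\cite[\S I.3]{Alfsen}. Collapsing pieces of a measure to their barycentres is the
\emph{fusion} of Elton and Hill \cite{EH}, and the measures which we build are
barycentric quantisations in the sense of \cite{MS}. The use of nearest points in
a dense sequence is standard in quantisation theory \cite{GL}. A relative of our
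Theorem \ref{th:between}, for absolutely continuous measures on a compact convex
subset of $\bR^d$ and without an error bound, is \cite[Proposition 3]{KMSW}.

Like the appeal to Strassen's theorem in \cite{MS}, the Hahn--Banach step is not
constructive. In finite dimension we show how to do without it.

\medskip

Section \ref{se:prelim} fixes the notation and lists the facts which we use.
Section \ref{se:main} contains the whole proof. The other two sections are
complements: Section \ref{se:compl} recovers the related results of \cite{MS},
and Section \ref{se:proper} determines when the cutting step can be skipped.

\section{Convex order and barycentres}
\label{se:prelim}

Throughout, $B$ is a real separable Banach space, $p\in[1,\infty)$, and $\cP_p$
is the set of Borel probabilities on $B$ with finite $p$-th moment. We write
$\gamma(f)\coloneqq\int f\,d\gamma$. As in \cite{MS}, for $\mu,\nu\in\cP_1$ the
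relation $\mu\leqcx\nu$ means that $\mu(f)\leq\nu(f)$ for all Lipschitz convex
$f:B\to\bR$. The quantity $\cW_p(\mu,\nu)^p$ is the infimum of
$\int\norm{x-y}^p\,d\pi$ over the probabilities $\pi$ with marginals $\mu,\nu$.

The barycentre of $\gamma\in\cP_1$ is the Bochner integral
$\bary(\gamma)\coloneqq\int y\,\gamma(dy)$. It is the only point $b$ such that
$u(b)=\gamma(u)$ for all continuous affine $u:B\to\bR$. Jensen's inequality reads
\begin{equation}
\label{eq:jensen}
\delta_{\bary(\gamma)}\leqcx\gamma .
\end{equation}
For $\gamma\in\cP_p$ and $c\in B$ we have
$\norm{\bary(\gamma)-c}\leq\int\norm{y-c}\,\gamma(dy)
\leq(\int\norm{y-c}^p\,\gamma(dy))^{1/p}$, so the triangle inequality in
$L^p(\gamma)$ gives
\begin{equation}
\label{eq:two}
\int\norm{y-\bary(\gamma)}^p\,\gamma(dy)\leq 2^p\int\norm{y-c}^p\,\gamma(dy).
\end{equation}

We will use two textbook facts.
\begin{enumerate}
\item \emph{Hahn--Banach.} Let $N$ be a real-valued sublinear functional on a
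real vector space $V$. A linear functional $L$, defined on a subspace and
satisfying $L\leq N$ there, has a linear extension to $V$ with $L\leq N$.
\item \emph{The dual of $L^1$ is $L^\infty$.} If $\nu$ is a probability and $L$ is
a linear functional on the real $\nu$-integrable functions with
$|L(u)|\leq\nu(|u|)$, then $L(u)=\nu(\varphi u)$ for some bounded measurable
$\varphi$.
\end{enumerate}

\section{Discretisation in convex order}
\label{se:main}

The following is \cite[Theorem 5]{MS}.

\begin{theorem}
\label{th:main}
Let $\mu,\nu\in\cP_p$ satisfy $\mu\leqcx\nu$. There are finitely-supported
probabilities $\mu_n,\nu_n$ such that
\[
\mu_n\leqcx\nu_n,\qquad \mu_n\leqcx\mu,\qquad \nu_n\leqcx\nu
\qquad\text{for all } n\geq1,
\]
and $\cW_p(\mu_n,\mu)\to0$, $\cW_p(\nu_n,\nu)\to0$.
\end{theorem}

We will obtain it by applying the next result twice.

\begin{theorem}
\label{th:between}
Let $\nu\in\cP_p$, let $\alpha\leqcx\nu$ be a probability supported on $k$
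points, and let $c_1,\dots,c_n\in B$. There is a probability $\beta$, supported
on at most $kn$ points, such that
\[
\alpha\leqcx\beta\leqcx\nu,\qquad
\cW_p(\beta,\nu)^p\leq 2^p\int\min_{j\leq n}\norm{y-c_j}^p\,\nu(dy).
\]
\end{theorem}

To build $\beta$, we first give each atom of $\alpha$ its own share of $\nu$.

\begin{lemma}
\label{le:split}
Let $\nu\in\cP_1$ and $\alpha=\sum_{i=1}^k a_i\delta_{x_i}\leqcx\nu$, with all
$a_i>0$. Then $\nu=\sum_i a_i\kappa_i$ for some $\kappa_i\in\cP_1$ with
$\bary(\kappa_i)=x_i$.
\end{lemma}

\begin{proof}
Let $V$ be the space of $k$-tuples $h=(h_1,\dots,h_k)$ of real $\nu$-integrable
Borel functions. The functional $N(h)\coloneqq\nu(\max_i h_i)$ is sublinear on
$V$. If all the $h_i$ are continuous and affine, then $\max_i h_i$ is Lipschitz
and convex, so
\[
L(h)\coloneqq\sum_i a_i h_i(x_i)\leq\alpha\big(\max_i h_i\big)\leq N(h).
\]
Extend $L$ to a linear functional $L\leq N$ on $V$, and write
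$L(h)=\sum_i L_i(h_i)$.

Taking $h_i=u$ and all other entries zero gives $L_i(u)\leq\nu(u^+)$. Hence
$|L_i(u)|\leq\nu(|u|)$, and $L_i(u)\leq0$ when $u\leq0$. So
$L_i(u)=\nu(\varphi_i u)$ for some bounded $\varphi_i\geq0$. Taking
$h=\pm(u,\dots,u)$ gives $\sum_i L_i(u)=\nu(u)$, so the measures
$\kappa_i\coloneqq a_i^{-1}\varphi_i\cdot\nu$ satisfy $\sum_i a_i\kappa_i=\nu$.
Finally, $\kappa_i(u)=a_i^{-1}L_i(u)=u(x_i)$ for every continuous affine $u$, so
$\kappa_i$ has mass $1$ and barycentre $x_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:between}]
Take $a_i,x_i,\kappa_i$ as in Lemma \ref{le:split}. Let $P_j$ be the set of
$y\in B$ for which $j$ is the first index minimising $\norm{y-c_j}$; these Borel
sets partition $B$. Put $w_{ij}\coloneqq\kappa_i(P_j)$, discard the pairs $(i,j)$
with $w_{ij}=0$, and define
\begin{equation}
\label{eq:beta}
\kappa_{ij}\coloneqq\frac{\kappa_i(\,\cdot\,\cap P_j)}{w_{ij}},\qquad
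y_{ij}\coloneqq\bary(\kappa_{ij}),\qquad
\beta\coloneqq\sum_{i,j}a_i w_{ij}\,\delta_{y_{ij}} .
\end{equation}
Since $\sum_j w_{ij}y_{ij}=\bary(\kappa_i)=x_i$, two applications of
\eqref{eq:jensen} give
\[
\delta_{x_i}\leqcx\sum_j w_{ij}\,\delta_{y_{ij}}
\leqcx\sum_j w_{ij}\,\kappa_{ij}=\kappa_i .
\]
Multiplying by $a_i$ and summing, we get $\alpha\leqcx\beta\leqcx\nu$.

The probability $\sum_{i,j}a_i w_{ij}\,\delta_{y_{ij}}\otimes\kappa_{ij}$ has
marginals $\beta$ and $\nu$. Applying \eqref{eq:two} to $\kappa_{ij}$ and $c_j$,
we conclude that
\begin{equation}
\label{eq:cost}
\cW_p(\beta,\nu)^p
\leq\sum_{i,j}a_i w_{ij}\int\norm{y-y_{ij}}^p\,\kappa_{ij}(dy)
\leq 2^p\sum_j\int_{P_j}\norm{y-c_j}^p\,\nu(dy),
\end{equation}
which is the stated bound by the definition of $P_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix a dense sequence $(c_j)_{j\geq1}$ in $B$, and use Theorem \ref{th:between}
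with the points $c_1,\dots,c_n$. Applied to $\delta_{\bary(\mu)}\leqcx\mu$, it
gives a finitely-supported $\mu_n\leqcx\mu$. Applied to $\mu_n\leqcx\nu$, it gives
a finitely-supported $\nu_n$ with $\mu_n\leqcx\nu_n\leqcx\nu$. The functions
$\min_{j\leq n}\norm{y-c_j}^p$ tend to $0$ pointwise and are bounded by
$\norm{y-c_1}^p$, so both error bounds tend to $0$ by dominated convergence.
\end{proof}

\section{Further properties of the discretisation}
\label{se:compl}

In this section we check that the results which accompany Theorem \ref{th:main}
in \cite{MS} are not lost.

\subsection{Speed of convergence}

Formula \eqref{eq:beta} makes sense for any finite Borel partition $(P_j)_j$, and
the proof of $\alpha\leqcx\beta\leqcx\nu$ is unchanged. For $y\in P_j$ we have
$\norm{y-y_{ij}}\leq\int\norm{y-z}\,\kappa_{ij}(dz)\leq\diam(P_j)$, so the first
inequality in \eqref{eq:cost} gives
\[
\cW_p(\beta,\nu)^p\leq\sum_{j:\,\nu(P_j)>0}\diam(P_j)^p\,\nu(P_j).
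\]
This is the Wasserstein bound of \cite[Section 4.4]{MS}, with the power $p$ on
the left which homogeneity requires. It is infinite when $\nu$ has unbounded
support, whereas the bound of Theorem \ref{th:between} is always finite.

\subsection{Several marginals}

A finite chain of marginals is treated by applying Theorem \ref{th:between} once
to each of them. With one more observation, the marginals need not form a chain,
and the approximations can be made to increase with $n$.

\begin{proposition}
Let $\mu^1,\dots,\mu^m\in\cP_p$. There are finitely-supported probabilities
$\mu^t_n\leqcx\mu^t_{n+1}\leqcx\mu^t$ with $\cW_p(\mu^t_n,\mu^t)\to0$, such that
$\mu^s_n\leqcx\mu^t_n$ whenever $s<t$ and $\mu^s\leqcx\mu^t$.
\end{proposition}

\begin{proof}
We claim that two finitely-supported $\alpha,\alpha'\leqcx\nu$ have a
finitely-supported common upper bound $\alpha''\leqcx\nu$; this is the usual
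refinement argument of Choquet theory. Let $(\varphi_i)_i,(\varphi'_j)_j$ be the
densities given for $\alpha,\alpha'$ by the proof of Lemma \ref{le:split}. When
$\omega_{ij}\coloneqq\nu(\varphi_i\varphi'_j)$ is positive, let $z_{ij}$ be the
barycentre of $\omega_{ij}^{-1}\varphi_i\varphi'_j\cdot\nu$, and put
$\alpha''\coloneqq\sum_{i,j}\omega_{ij}\delta_{z_{ij}}$. Since
$\sum_j\omega_{ij}=a_i$ and $\sum_j\omega_{ij}z_{ij}=a_i x_i$, inequality
\eqref{eq:jensen} gives $\alpha\leqcx\alpha''\leqcx\nu$. By symmetry
$\alpha'\leqcx\alpha''$.

Now set $\mu^t_0\coloneqq\delta_{\bary(\mu^t)}$ and proceed by induction on $n$
and, for fixed $n$, on $t$. The claim provides a finitely-supported
$\alpha\leqcx\mu^t$ which dominates $\mu^t_{n-1}$ and every $\mu^s_n$ with $s<t$
and $\mu^s\leqcx\mu^t$. Let $\mu^t_n$ be the output of Theorem \ref{th:between}
for $\alpha\leqcx\mu^t$ and the first $n$ points of a fixed dense sequence.
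Convergence follows as in Theorem \ref{th:main}.
\end{proof}

\subsection{The link with the martingale quantisation}

Suppose that a martingale coupling $(X,Y)$ of $\mu,\nu$ happens to be known.
Given a finite Borel partition $(A_i)_i$, let $a_i\coloneqq\mu(A_i)$ and, when
$a_i>0$, let $x_i\coloneqq\bE[X|X\in A_i]$. In Lemma \ref{le:split} one can then
take as $\kappa_i$ the law of $Y$ given $X\in A_i$, and \eqref{eq:beta} becomes
the explicit formula of \cite[Section 4.3]{MS}.

In \cite{MS}, Theorem \ref{th:main} is deduced from a statement about such random
variables \cite[Theorem 6]{MS}. We had no need of it, but we include it for
completeness. Its proof is the standard one for closed martingales
(cf.\ \cite[Chapter 1]{Pisier}), and we claim no novelty for it.

\begin{proposition}
Let $X,Y\in L^p(\bP,B)$ satisfy $\bE[Y|X]=X$. For $i=1,2$, let $(\Pi^n_i)_n$ be a
refining sequence of finite partitions which generates the Borel
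$\sigma$-algebra of $B$. Put
\begin{gather*}
\cG_n\coloneqq\sigma(X^{-1}(\Pi^n_1)),\qquad
\cH_n\coloneqq\cG_n\vee\sigma(Y^{-1}(\Pi^n_2)),\\
X_n\coloneqq\bE[X|\cG_n],\qquad Y_n\coloneqq\bE[Y|\cH_n].
\end{gather*}
Then $X_n$ and $Y_n$ take at most $\#\Pi^n_1$ and $\#\Pi^n_1\cdot\#\Pi^n_2$ values
respectively, they converge to $X$ and $Y$ a.s.\ and in $L^p$, and
\[
\bE[Y_n|\cG_n]=\bE[Y_n|X_n]=X_n=\bE[X|X_n],\qquad Y_n=\bE[Y|Y_n].
\]
\end{proposition}

\begin{proof}
The number of values is bounded by the number of atoms. The identities follow
from the tower property, since
$\sigma(X_n)\subseteq\cG_n\subseteq\cH_n\cap\sigma(X)$ and
$\sigma(Y_n)\subseteq\cH_n$.

We prove convergence for $Y$; the case of $X$ is identical. Let $\epsilon>0$. As
$Y$ is measurable for the $\sigma$-algebra generated by the algebra
$\bigcup_n\cH_n$, there are $m$ and an $\cH_m$-measurable $S$ such that
$D\coloneqq\norm{Y-S}$ has $L^p$ norm at most $\epsilon$. For $n\geq m$,
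\[
\norm{Y-Y_n}\leq D+\bE[D|\cH_n],
\]
so $\norm{Y-Y_n}_{L^p}\leq2\epsilon$. Given $\lambda>0$, split the event that
$\bE[D|\cH_n]>\lambda$ for some $n$ according to the first such $n$. This writes
it as a countable disjoint union of atoms on which the mean of $D$ exceeds
$\lambda$, so its probability is at most $\epsilon/\lambda$. Hence
$\bP(\limsup_n\norm{Y-Y_n}>2\lambda)\leq2\epsilon/\lambda$. Let $\epsilon\to0$ and
then $\lambda\to0$.
\end{proof}

\section{Proper barycentric quantisation}
\label{se:proper}

When $k=1$, Lemma \ref{le:split} is trivial, and \eqref{eq:beta} just moves the
mass of each cell $P_j$ to its barycentre. Following \cite{MS}, we call the result
a \emph{proper} barycentric quantisation of $\nu$. We now show that in finite
dimension one can take $\nu_n$ to be proper, if $\mu_n$ is slightly shrunk towards
its mean. Shrinking is a familiar way to gain room in the convex order (see e.g.\
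\cite{BJMP}), and a multiplicative gap on non-negative convex functions, like the
one below, is used in \cite[Section 11]{Ercan}.

\begin{proposition}
\label{pr:dilate}
Let $B=\bR^d$ with the Euclidean norm. Let $\nu\in\cP_1$ have barycentre $0$ and
not be carried by a proper subspace, so that
\[
r\coloneqq\min_{\norm{\xi}=1}\int(\xi\cdot y)^+\,\nu(dy)>0 .
\]
Let $\alpha=\sum_{i=1}^k a_i\delta_{x_i}\leqcx\nu$ with $a\coloneqq\min_i a_i>0$,
let $t\in[0,1)$, and put $\alpha^t\coloneqq\sum_i a_i\delta_{tx_i}$. Then
$\alpha^t\leqcx\alpha$. Moreover, $\alpha^t\leqcx\beta$ for every $\beta\in\cP_1$
such that
\[
\bary(\beta)=0,\qquad \cW_1(\beta,\nu)\leq(1-t)^2ar .
\]
\end{proposition}

\begin{proof}
All these measures have barycentre $0$. Subtracting a supporting affine function
at $0$, we need only test with Lipschitz convex $f\geq0$ such that $f(0)=0$. For
these $f(tx)\leq tf(x)\leq f(x)$, whence $\alpha^t\leqcx\alpha$.

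Let $g_i$ be an affine function supporting $f$ at $tx_i$, let $\xi_i$ be its
gradient, and put $g\coloneqq\max(0,g_1,\dots,g_k)$. Then $0\leq g\leq f$, and
$g=f$ at $0$ and at each $tx_i$. Since $g_i(tx_i)\geq0$,
\[
(1-t)(\xi_i\cdot y)^+\leq g\big(tx_i+(1-t)y\big)\leq tg(x_i)+(1-t)g(y).
\]
Integrating in $\nu(dy)$ and using $ag(x_i)\leq\alpha(g)\leq\nu(g)$ and $a\leq1$,
we get $(1-t)r\norm{\xi_i}\leq\nu(g)/a$. As $g$ is Lipschitz with constant
$\max_i\norm{\xi_i}$, it follows that
\[
\nu(g)-\beta(g)\leq\max_i\norm{\xi_i}\,\cW_1(\beta,\nu)\leq(1-t)\nu(g).
\]
Therefore
$\alpha^t(f)=\alpha^t(g)\leq t\alpha(g)\leq t\nu(g)\leq\beta(g)\leq\beta(f)$.
\end{proof}

\begin{remark}
This gives an explicit proof of Theorem \ref{th:main} in $\bR^d$, whose only
inputs are $\mu$ and $\nu$. We may assume that $\nu$ is not a Dirac mass.
Translate so that $\bary(\nu)=0$, and restrict to the span $F$ of the support of
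$\nu$; it carries $\mu$, because the distance to $F$ is Lipschitz and convex. Let
$Q_n\gamma$ be the proper quantisation of $\gamma\in\cP_p$ built from the first
$n$ points of a dense sequence. By the case $k=1$ of Theorem \ref{th:between},
$Q_n\gamma\leqcx\gamma$ and $\cW_p(Q_n\gamma,\gamma)\to0$. Now take
\[
\mu_n\coloneqq(Q_n\mu)^{1-1/n},\qquad \nu_n\coloneqq Q_m\nu,
\]
where $m\geq n$ is so large that $\cW_1(Q_m\nu,\nu)\leq ar/n^2$, with $a$ the mass
of the smallest atom of $Q_n\mu$. Proposition \ref{pr:dilate} gives
$\mu_n\leqcx\nu_n$ and $\mu_n\leqcx\mu$. Finally $\mu_n\to\mu$, because
$\cW_p(\mu_n,Q_n\mu)\leq\frac1n\cW_p(Q_n\mu,\delta_0)\to0$.
\end{remark}

Our last example shows that in infinite dimension $\nu_n$ cannot always be taken
proper, so that one does have to cut $\nu$ with densities rather than with sets.

\begin{example}
Let $B=\ell^2$ with its canonical basis $(e_j)_{j\geq1}$, let
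$\nu\coloneqq\sum_j2^{-j}\delta_{e_j}$, and put $\varphi(e_j)\coloneqq1/j$. Define
$\mu\leqcx\nu$ by collapsing each of the measures $\varphi\cdot\nu$ and
$(1-\varphi)\cdot\nu$ to its barycentre. The two atoms of $\mu$ are distinct, since
exactly one of them has first coordinate $0$.

Let $\beta$ be a proper quantisation of $\nu$ along any finite partition, and let
$\alpha$ be finitely-supported with $\alpha\leqcx\mu$ and $\alpha\leqcx\beta$.
Testing with the distance to a convex set shows that each atom $x=(x(j))_j$ of
$\alpha$ lies in the convex hull of the support of $\mu$, and also in that of
$\beta$. The first fact gives $2^jx(j)=u+v/j$ for some constants $u,v$, and
$\sum_j x(j)=1$. The second shows that $2^jx(j)$ depends only on the cell which
contains $e_j$, so it takes finitely many values. Hence $v=0$ and $u=1$. Thus
$\alpha=\delta_{\bary(\nu)}$, and no sequence of such measures converges to $\mu$.
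\end{example}

\end{document}
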